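# A short proof of the relative expressiveness theorem for wrapper classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kushmerick's relative expressiveness theorem compares six classes of delimiter-based wrappers by means of two four-set Venn diagrams. Its proof supplies a page for each region and rules out wrappers by exhaustive enumeration. We give a proof that needs no enumeration. On tabular labels the six classes form two chains of length three, and a single page template lets us cut each chain independently at any point. The argument also determines the diagram of all six classes together: exactly 19 of its 64 regions are non-empty. We assume an alphabet of at least eleven characters, such as ASCII. We also assume that all classes resolve ties in the stopping test alike. Either tie rule will do, but mixing the two can falsify the original theorem.

*Keywords:* Information extraction; Wrapper classes; Relative expressiveness

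## 1. Introduction

A wrapper extracts values from a page by searching for fixed strings called delimiters. Kushmerick [5] studies six classes of wrappers. An LR wrapper has a left and a right delimiter for each attribute. HLRT adds delimiters that mark off the head and tail of the page, OCLR adds delimiters that open and close each tuple, and HOCLRT adds both. N-LR and N-HLRT are versions of LR and HLRT that can output trees.

The main structural result of [5], its Theorem 1, says which combinations of these classes can handle a given page, for two groups of four classes. It consists of four inclusions and the assertion that the 21 regions they leave in the two diagrams are non-empty. The proof treats the regions one by one. Whenever a class must fail on a page, its candidate wrappers are enumerated.

We start instead from the page

`HOA1;B2;O;A3;XB4;T`

from which all six classes can extract the tuples ⟨1, 2⟩ and ⟨3, 4⟩. The proof has three steps.

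- **Chains.** On tabular labels, expressiveness increases along N-LR, LR, OCLR and along N-HLRT, HLRT, HOCLRT.
- **Forced delimiters.** On this page and its variants, the left delimiters must be `A` and `B`, and an open delimiter has at most one character. This replaces the enumeration.
- **Independent decoys.** For each class, a short insertion defeats that class. It does not defeat the next class in the chain, and it does not affect the other chain.

Six short arguments for success and six for failure then cover every region.

Section 2 fixes the model, and Section 3 contains the theorem and its proof. Sections 4 and 5 discuss earlier work and the role of the assumptions. The efficiency bounds of [5] are not treated here.

## 2. Wrappers and wrapper classes

**Pages and labels.** A *page* $P$ is a string over an alphabet containing the eleven characters `A B H O T X ; 1 2 3 4`. A *label* $L$ marks non-overlapping substrings of $P$, its *values*, and arranges them in a tree. The values of attribute $k$ lie at depth $k$, for $1\le k\le K$. The label is *tabular* if, in page order, the attributes run through $1,\dots,K$ one or more times. As in [5, Section 4.4], such a tree is identified with a table of $K$-tuples.

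The unmarked stretches of the page are its *gaps*. The gap after the last value is the *tail*.

**Seeking and reading.** A wrapper moves a cursor from left to right, and considers only occurrences that start at or after the cursor. To *seek* a string is to put the cursor at the start of its next occurrence. The run fails if there is none. The empty string $\phi$ always occurs at the cursor. To *read* attribute $k$ is to seek $\ell_k$, move past it, seek $r_k$, and mark the text between the two.

**The six classes.** Every wrapper has delimiters $\ell_1,r_1,\dots,\ell_K,r_K$. Wrappers in HLRT, HOCLRT and N-HLRT also have $h$ and $t$. Wrappers in OCLR and HOCLRT have $o$ and $c$. We call N-LR and N-HLRT *nested*, and the other four classes *flat*. The execution procedures of [5] share the following form, in which a step is omitted if the wrapper lacks its delimiter.

```
seek h
loop
    apply the stopping test
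    seek o
    flat:    read attributes 1, ..., K
    nested:  read the attribute whose left delimiter is the trigger
    seek c
```

The *trigger* is $\ell_1$ for LR and HLRT, and $o$ for OCLR and HOCLRT. For a nested wrapper it is whichever of $\ell_1,\dots,\ell_{\min(k+1,K)}$ occurs first, where $k$ is the attribute last read (initially $0$). Ties among these may be broken in any way.

**The stopping test.** A wrapper without $t$ halts exactly when no trigger occurs. A wrapper with $t$ halts if $t$ comes before the trigger, and continues if the trigger comes before $t$. An absent string counts as infinitely late. If both are absent, the run may be taken either to halt or to fail; nothing below depends on this.

If $t$ and the trigger next occur at the same position, we speak of a *tie*. We assume that ties always halt or always continue, with the same rule for all three classes that have $t$. Section 5 explains why such an assumption is needed.

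**Handling a pair.** A wrapper *handles* $\langle P,L\rangle$ if it halts on $P$ with output $L$. As in [5, Sections 4.1–4.3 and 5.2], its delimiters $t$ and $c$, when present, must be substrings of the tail. We write $\Pi(\mathcal W)$ for the set of pairs handled by some wrapper in class $\mathcal W$.

## 3. Expressiveness

All statements in this section refer to the model of Section 2. Kushmerick presents his theorem as a figure. We state it in the form to which his proof reduces that figure.

**Theorem 1** (Kushmerick [5, Theorem 1]). *The following inclusions hold:*

1. $\Pi(\text{LR})\subseteq\Pi(\text{OCLR})$;
2. $\Pi(\text{HLRT})\subseteq\Pi(\text{HOCLRT})$;
3. $\Pi(\text{N-LR})\cap\Pi(\text{HLRT})\subseteq\Pi(\text{LR})$;
4. $\Pi(\text{N-HLRT})\cap\Pi(\text{LR})\subseteq\Pi(\text{HLRT})$.

*In the Venn diagram of* LR, HLRT, OCLR, HOCLRT, *and in that of* LR, HLRT, N-LR, N-HLRT, *every region not excluded by these inclusions is non-empty.*

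It is easier to treat all six classes at once. The *profile* of a pair is the set of classes that handle it. Put

$$(\mathcal U_1,\mathcal U_2,\mathcal U_3)=(\text{N-LR},\text{LR},\text{OCLR}),\qquad(\mathcal V_1,\mathcal V_2,\mathcal V_3)=(\text{N-HLRT},\text{HLRT},\text{HOCLRT}),$$

$$S_{ij}=\{\mathcal U_p:p>i\}\cup\{\mathcal V_q:q>j\}\qquad(0\le i,j\le3).$$

**Theorem 2.** *The profiles of pairs with tabular labels are exactly the sixteen sets $S_{ij}$. The profiles of the other pairs are exactly the four subsets of* {N-LR, N-HLRT}. *As only the empty set appears in both lists, there are 19 profiles.*

**Proof of Theorem 1 from Theorem 2.** Every listed profile satisfies (1)–(4). The nine permitted regions of the first diagram are realized by $S_{ij}$ with $i,j\in\{1,2,3\}$.

In the second diagram, the nine regions in which N-LR implies LR and N-HLRT implies HLRT are realized by $S_{ij}$ with $i,j\in\{0,1,2\}$. In any other permitted region, a nested class succeeds while its flat counterpart fails. By (3) or (4), LR and HLRT then both fail. The region is therefore realized by one of the three non-empty subsets of {N-LR, N-HLRT}. □

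The rest of this section proves Theorem 2.

### 3.1. Two chains

**Lemma 1.** *The profile of a pair with a tabular label is one of the $S_{ij}$.*

**Proof.** We show that success passes up each chain. Adding $o=\ell_1$ and $c=\phi$ to an LR or HLRT wrapper changes neither its tests nor its reads. This gives the second step of each chain.

For the first step, suppose a nested wrapper handles the pair. It reads attributes $1,\dots,K$ cyclically. The flat wrapper with the same delimiters therefore has the same output, provided their tests agree before each tuple and at the tail. Before each tuple the nested trigger is $\ell_1$, so the tests are identical. At the tail the nested wrapper halts. There $\ell_1$ is either absent or no earlier than the nested trigger, so the flat wrapper halts too. □

### 3.2. The witness pages

For $0\le i,j\le3$, let

$$P_{ij}=\eta\ \texttt{1}\ \gamma\ \texttt{2}\ \sigma\ \texttt{3;XB4}\ \tau,$$

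with $K=2$ and the tuples ⟨`1`, `2`⟩ and ⟨`3`, `4`⟩ as its label. The index $i$ selects the head $\eta$ and the tail $\tau$:

| $i$ | $\eta$ | $\tau$ |
|---|---|---|
| 0 | `HOA` | `;T` |
| 1 | `HOA` | `;TB` |
| 2 | `AHOA` | `;T` |
| 3 | `OAHOA` | `;T` |

The index $j$ selects the gaps $\gamma$ and $\sigma$, where $\sigma$ may contain copies of $\tau$:

| $j$ | $\gamma$ | $\sigma$ |
|---|---|---|
| 0 | `;B` | `;O;A` |
| 1 | `;TB` | `;O;A` |
| 2 | `;B` | `;O` $\tau$ `A` |
| 3 | `;B` | $\tau\,\tau$ `O;A` |

**Lemma 2.** *A wrapper that handles $P_{ij}$ has $\ell_1=\texttt{A}$ and $\ell_2=\texttt{B}$. If it has an open delimiter, then $o\in\{\phi,\texttt{O},\texttt{A}\}$.*

**Proof.** The occurrence of $o$ that opens a tuple starts no later than that tuple's first value. So one occurrence starts in $\eta\,\texttt{1}$ and another in $\sigma\,\texttt{3}$. These two strings share only the characters `O` and `A`. In the first, `O` is followed by `A`, and `A` by `H` or `1`. In the second, `O` is followed by `;`, and `A` by `3`. Hence $o\in\{\phi,\texttt{O},\texttt{A}\}$.

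Next, $\ell_1$ is a common suffix of $\eta$ and $\sigma$, so it is `A` or empty. Likewise $\ell_2$ is a common suffix of $\gamma$ and `;XB`, so it is `B` or empty. An empty left delimiter would require the cursor to be on the value `3` or `2` already when the read of that value begins. But the preceding read leaves the cursor on `;`. Only $c$ and $o$ can be sought in between, and neither begins with a digit. □

### 3.3. Cutting the chains

**Lemma 3.** *The profile of $P_{ij}$ is $S_{ij}$.*

**Proof.** By Lemma 1 it suffices to show that $\mathcal U_{i+1}$ and $\mathcal V_{j+1}$ succeed, and that $\mathcal U_i$ and $\mathcal V_j$ fail, whenever these classes are defined.

*Success.* In every class we use the relevant delimiters from

$$\ell_1=\texttt{A},\quad \ell_2=\texttt{B},\quad r_1=r_2=c=\texttt{;},\quad h=\texttt{H},\quad t=\texttt{T},\quad o=\texttt{O}.$$

Each value is followed by `;`, so the right delimiters work and seeking $c$ does not move the cursor. The gaps $\gamma$ and `;XB` contain no `A`, and contain `B` only at the end. The gap $\sigma$ contains `A` only at the end, with an `O` before it. The tail contains `T` but neither `A` nor `O`.

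Thus only three errors are possible. A wrapper may use the wrong `A` in $\eta$. A nested wrapper may start a read at a `B` in $\sigma$ or $\tau$. A wrapper with $t$ may halt before the tail.

- **N-LR, $i=0$.** The head has only one `A`. There is no `B` in $\tau$, and hence none in $\sigma$.
- **LR, $i=1$.** The head has only one `A`.
- **OCLR, $i=2$.** Seeking `O` skips the extra `A`.

In the other chain, for every $i$, seeking `H` skips any extra `A`, and the `T` of the tail precedes any `B` there.

- **N-HLRT, $j=0$.** There is no `B` in $\sigma$ and no `T` before the tail.
- **HLRT, $j=1$.** The tests in $\eta$ and $\sigma$ find `A` before any `T`.
- **HOCLRT, $j=2$.** The tests in $\eta$ and $\sigma$ find `O` before any `T`.

*Failure.* Suppose a wrapper of the stated class handles $P_{ij}$. Lemma 2 applies to it, and its delimiters $t$ and $c$, if any, are substrings of $\tau$.

- **N-LR, $i=1$.** The delimiter $\ell_2=\texttt{B}$ occurs in the tail, so the wrapper does not halt there.
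- **LR, $i=2$.** The wrapper starts reading after the first `A` of the head, which is the wrong one.
- **OCLR, $i=3$.** Each possible $o$ is found no later than the first `A`, so the same error occurs.
- **N-HLRT, $j=1$.** Here $\tau$ is a prefix of $\gamma=\texttt{;TB}$, so $t$ occurs in $\gamma$. The test at $\gamma$ must continue with trigger `B`. Hence $t=\texttt{B}$, $\tau=\gamma$, and ties continue. The same tie then prevents halting at the tail.
- **HLRT, $j=2$.** The copy of $\tau$ in $\sigma$ puts $t$ before the trigger `A`, so the wrapper halts after one tuple.
- **HOCLRT, $j=3$.** In $\sigma$, the delimiter $c$ is found in the first copy of $\tau$. The second copy contains $t$ and precedes both `O` and `A`. To continue, the wrapper must therefore have $o=\phi$. This trigger always occurs at the cursor. Halting at the tail thus requires that $t$ occur at the position of the first $c$ in $\tau$, and that ties halt. Since $\sigma$ begins with $\tau$, the same tie halts the wrapper after one tuple.

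Each case is a contradiction. □

### 3.4. Nested labels

**Proof of Theorem 2.** Lemmas 1 and 3 settle the tabular case. Flat wrappers output only tables, so every other pair has its profile inside {N-LR, N-HLRT}.

To realize all four subsets, take $P_{ij}$ with $i,j\in\{0,1\}$ and write the block `;XB4` twice. Mark both copies of `4` as children of `3`. This label is not tabular. The only new gap is another `;XB`, which the nested wrappers above cross correctly. The proof of Lemma 2 and the four arguments for N-LR and N-HLRT in Lemma 3 apply unchanged. Thus N-LR succeeds exactly when $i=0$, and N-HLRT exactly when $j=0$. □

## 4. Related work

**The original proof.** Wrapper induction was introduced by Kushmerick, Weld and Doorenbos [6]. The six classes and Theorem 1 are due to Kushmerick [4,5]. The article [5] sketches the proof and refers to the thesis [4] for details. We have not had access to the thesis, and our comparison rests on the account in [5].

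Three ingredients above come from [5]: the simulation with $o=\ell_1$ and $c=\phi$, the fact that a left delimiter is a common suffix of the gaps before its values, and the use of synthetic pages with marker letters. What we add is the treatment of both diagrams through two chains, the template that cuts the chains independently, and direct failure arguments in place of enumeration. The diagram of all six classes is set aside in [5] in order to simplify the analysis.

**Other formal studies of wrappers.** Dalvi, Kumar and Soliman [1] analyze LR induction through the common left and right contexts of the values, with noise-tolerant learning as the goal. Gottlob and Koch [2,3] compare tree-based wrapper languages using monadic second-order logic. These works concern questions different from Theorem 1, and we know of no other proof of it.

## 5. Discussion and future work

Ties are not discussed in [5], but Theorem 1 depends on treating them consistently. If "before" is read strictly in both Fig. 5(d) and Fig. 13(a) of [5], then HLRT halts on a tie while N-HLRT continues. Under that reading inclusion (4) is false.

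To see this, take the page `;A1;A2;` with $K=1$ and values `1` and `2`. LR handles it with $\ell_1=\texttt{A}$ and $r_1=\texttt{;}$. N-HLRT handles it with $h=\phi$, $\ell_1=\texttt{;A}$ and $t=r_1=\texttt{;}$. For HLRT, however, $t$ must be `;` or empty. It then occurs at the cursor after the first value, and the wrapper halts too soon. Under either common tie rule, the proof in Section 3 gives the whole theorem.

Our witnesses use two attributes and at most five values, so every profile already occurs on very small pages. We have made no effort to economize on characters. It remains to determine the smallest alphabet over which all 19 profiles occur.

## References

[1] N. Dalvi, R. Kumar, M. Soliman, Automatic wrappers for large scale web extraction, Proc. VLDB Endowment 4 (4) (2011); arXiv:1103.2406.

[2] G. Gottlob, C. Koch, Monadic datalog and the expressive power of languages for Web information extraction, in: Proc. 21st ACM Symposium on Principles of Database Systems, Madison, WI, 2002, pp. 17–28.

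[3] G. Gottlob, C. Koch, A formal comparison of visual Web wrapper generators, in: Proc. SOFSEM 2006, Lecture Notes in Computer Science, Vol. 3831, Springer, 2006, pp. 30–48.

[4] N. Kushmerick, Wrapper induction for information extraction, Ph.D. Thesis, University of Washington, Seattle, WA, 1997.

[5] N. Kushmerick, Wrapper induction: Efficiency and expressiveness, Artificial Intelligence 118 (2000) 15–68.

[6] N. Kushmerick, D. Weld, R. Doorenbos, Wrapper induction for information extraction, in: Proc. IJCAI-97, Nagoya, Japan, 1997, pp. 729–735.
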